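# How Many Buckets It Takes to Fake Multiply by a Gaussian Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must a CountSketch matrix $S\in\mathbb R^{B\times n}$ be before $GS$, with $G$ an $m\times B$ Gaussian matrix, can pass for a Gaussian matrix on a fixed $d$-dimensional subspace? The main theorem of Kapralov, Potluru and Woodruff (ICML 2016) asserts that $B\ge C\delta^{-1}(\log n)^4d^2\sqrt m$ gives total variation distance below $\delta$. **That theorem is false as stated**, already for $d=1$. Its proof treats rows that share one sketch as independent.

We give a counterexample and a short proof of the sharp replacement. For $n\ge2$, the distance for the worst subspace is within absolute constant factors of
$$\min\Big\{1,\ \frac{n^2}{B},\ \frac{d^2}{B}\Big(1+\frac{m}{\ln 2d}\Big)\Big\}.$$
This proves the original assertion in every range of $(n,d,m)$ in which it is true. The same argument gives the $\sqrt m$ bound, without logarithms, in the model that the original calculation analyzes, where each row has its own sketch conditioned on a good event. Both upper bounds follow from one Gaussian integral and one variance estimate.

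## 1 Introduction

A dense Gaussian projection is expensive to apply to a tall matrix. A cheaper procedure is to hash the rows into $B$ buckets with a CountSketch matrix $S$ and apply a Gaussian matrix $G$ to the result. Kapralov, Potluru and Woodruff [KPW16] named the product $GS$ *CountGauss* and compared it with a Gaussian projection in total variation distance. Their Theorem 1 reads as follows.

> **The $\sqrt m$ claim.** For some absolute constant $C$, the following holds for all $\delta\in(0,1)$, all $1\le m\le n^4$ and all $U\in\mathbb R^{n\times d}$ with orthonormal columns. If $B\ge C\delta^{-1}(\log n)^4d^2\sqrt m$, then $D_{TV}(GSU,\tilde GU)<\delta$, where $G\in\mathbb R^{m\times B}$ and $\tilde G\in\mathbb R^{m\times n}$ have i.i.d. $N(0,1)$ entries.

All our comments concern the version of [KPW16] that makes this claim. The claim is false, so we cannot prove it at full strength. We determine which part of it is true and give a simple proof of that part.

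### 1.1 Our Results

**A counterexample.** The claim fails for $d=1$, $\delta=1/10$ and, for example, $m=\lceil\sqrt n\rceil$ with $n$ large (Theorem 2).

**The correct number of buckets.** For $\delta$ below an absolute constant, the number of buckets needed for the worst $U$ has order $B_*/\delta$, where
$$B_*:=\min\Big\{n^2,\ d^2\Big(1+\frac m{\ln 2d}\Big)\Big\}$$
(Theorem 1). The upper bound holds for every $\delta\in(0,1)$. It also strengthens the warm-up theorem of [KPW16], which requires $B\ge Cd^2m/\delta^2$.

**The $\sqrt m$ bound for independent rows.** The calculation in [KPW16] concerns $m$ independent samples from a conditioned one-row distribution. For that distribution we prove their bound, with a better dependence on $d$ (Theorem 4).

**A simpler proof.** The upper bounds use no pointwise estimate of a density ratio, no typical sets of vectors and no Bernstein inequality. They need only the first two moments of $U^TS^TSU$.

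## 2 The CountGauss Transform

Let $h(1),\dots,h(n)$ be uniform on $[B]$ and let $\sigma_1,\dots,\sigma_n$ be uniform signs, all independent. The CountSketch matrix has entries $S_{ra}=\sigma_a\mathbf 1[h(a)=r]$, and $G$ is independent of $S$.

Throughout, $n\ge2$, $1\le d\le n$, $m,B\ge1$, and $U\in\mathbb R^{n\times d}$ has orthonormal columns. We take $\log$ to base 2, which affects only the constant in the claim. Put
$$M:=U^TS^TSU,\qquad A:=M-I,\qquad \Delta(U):=D_{TV}(GSU,\tilde GU).$$
Write $p=N(0,I_d)$ and $q_S=N(0,M)$. A superscript $m$ on a distribution denotes its $m$-fold product. Thus $\tilde GU$ has law $p^m$, and $GSU$ has law $\mathbf E_S[q_S^m]$.

**Theorem 1.** *For all $n,d,m,B$ as above:*

1. *every $U$ satisfies $\Delta(U)<7B_*/B$;*
2. *some $U$ satisfies $\Delta(U)\ge c\min\{1,B_*/B\}$, where $c=10^{-6}$.*

**Theorem 2 (Counterexample).** *Fix any $C>0$. Let $d=1$, and let $m=m(n)\le n^2$ satisfy $m/(\log n)^8\to\infty$. Set $B=\lceil 10C(\log n)^4\sqrt m\,\rceil$. For all large $n$ there is a unit vector $U$ with $\Delta(U)>1/10$.*

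**Corollary 3.** *The $\sqrt m$ claim holds with one constant $C$ on a family of triples $(n,d,m)$ if and only if $B_*=O((\log n)^4d^2\sqrt m)$ on that family. In particular, it holds with $C=14$ when $m\le(\log n)^8(\ln 2d)^2$.*

The error in [KPW16] is in the first step of the proof of their Theorem 1, which takes the rows of $GSU$ to be independent. They are independent only given $S$. The step replaces $\mathbf E_S[q_S^m]$ by $(\mathbf E_S[q_S])^m$, and these laws differ in general. For instance, when $d=1$, the squares of two distinct entries of $GSU$ have covariance $\operatorname{Var}(M)$.

The remainder of their argument uses the event
$$\mathcal E(\gamma):=\{\|A\|_F\le\gamma\ \text{ and }\ |\operatorname{Tr}A|\le\gamma\}$$
with $\gamma=1/\log^2n$, and the one-row law $\tilde q:=\mathbf E_S[q_S\mid\mathcal E(\gamma)]$. It aims to bound the sum in the next theorem.

**Theorem 4 (Independent conditioned rows).** *Let $\delta\in(0,1)$ and $\gamma\in(0,1/2]$. If*
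$$B\ge\frac8\delta\max\Big\{\frac{d^2}{\gamma^2},\ \frac{d^{3/2}\sqrt m}{\gamma}\Big\},$$
*then every $U$ satisfies $\Pr[S\notin\mathcal E(\gamma)]+D_{TV}(\tilde q^{\,m},p^m)<\delta$.*

For $\gamma=1/\log^2n$ and $n\ge3$, the hypothesis follows from that of the $\sqrt m$ claim with $C=8$. For $\gamma=1/2$, it contains no logarithms.

**Remark 5.** Theorem 4 needs the conditioning as well as the independence. Let $U=(e_1,e_2)$ and give each row a fresh, unconditioned sketch. With probability $1-(1-1/B)^m$, some row has two entries of equal absolute value. This event has probability zero under $p^m$.

The idea behind the upper bounds is as follows. The $\chi^2$ divergence of a Gaussian mixture is an explicit average over two independent copies $A,A'$ of the covariance error. Its leading term, $\frac m2\operatorname{Tr}(AA')$, has mean zero. If we restrict to $\|A\|_F^2\le t$, the remaining terms are controlled by variances, at the cost of a factor $e^{mt}$. Independence of $A$ and $A'$ saves a factor of $d$ in those variances, so we can afford $mt$ of order $\ln 2d$.

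## 3 Other Related Work

The closest work is [KPW16]. From it we take the view of $GSU$ as a Gaussian mixture, the restriction to a good set of sketches, and the idea that first-order errors cancel on average.

Computing a $\chi^2$ divergence with two independent copies is the classical second moment method [IS03]. The determinant formula in Claim 9 is known; see [FRW15, Lemma A.1] and [DK21, Lemma 4]. Conditioning before taking the second moment is also standard [BMVVX18, PWBM18]. Brennan, Bresler and Huang [BBH21] combine it with a bound on a determinant by an exponentiated trace in their study of Wishart matrices.

Claim 8 is the usual variance calculation for CountSketch, as in [NN13a]. The need for order $d^2$ buckets because of collisions is familiar from subspace embeddings [NN13b]. We reprove the facts we use from these works.

Li and Woodruff [LW21] treat the analogous question when the inner matrix is also Gaussian. Celli and Peccati [CP25] give second-order total variation bounds for general conditionally Gaussian vectors, using eighth moments and dimension-dependent constants.

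## 4 Proof of the Upper Bounds

This section proves Theorem 1(1) and Theorem 4. We identify distributions with their densities and write $\langle H,K\rangle=\operatorname{Tr}(H^TK)$.

**Definition 6.** The total variation distance is $D_{TV}(P,Q)=\sup_F|P(F)-Q(F)|$, over measurable sets $F$. For densities with $Q>0$, the $\chi^2$ divergence is $\chi^2(P\|Q)=\int P^2/Q-1$.

We use two standard inequalities:
$$D_{TV}(P,Q)\le\tfrac12\sqrt{\chi^2(P\|Q)},\qquad D_{TV}(P^m,Q^m)\le\sqrt{\tfrac m2\chi^2(P\|Q)}.\tag{1}$$
The first is Cauchy–Schwarz. The second follows from Pinsker's inequality $D_{TV}\le\sqrt{D_{KL}/2}$, additivity of $D_{KL}$ over products, and $D_{KL}\le\chi^2$.

Both theorems come from the following lemma.

**Lemma 7.** *Let $0<t\le1/2$. Let $\mathcal E$ be a set of CountSketch matrices on which $\|A\|_F^2\le t$, and suppose $\varepsilon:=\Pr[S\notin\mathcal E]<1$. Then $P_{\mathcal E}:=\mathbf E_S[q_S^m\mid\mathcal E]$ satisfies*
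$$(1-\varepsilon)^2\,\chi^2(P_{\mathcal E}\|p^m)\le\frac{m\varepsilon}B+\frac{3e^{mt}m^2d^3}{B^2}.$$

We first deduce the theorems from it.

**Proof of Theorem 1(1).** If $h$ is injective, then $M=I$. Hence $\Delta(U)\le\binom n2/B$, which handles the first term in $B_*$.

For the second term, set
$$t:=\frac1{2(1+m/\ln 2d)},\qquad s:=mt\le\tfrac12\ln 2d,\qquad \rho:=\frac{2d^2}{tB}=\frac{4d^2}B\Big(1+\frac m{\ln 2d}\Big).$$
We must show $\Delta(U)<7\rho/4$, so we may assume $\rho<1$.

Take $\mathcal E=\{\|A\|_F^2\le t\}$. Claim 8 below gives $\mathbf E\|A\|_F^2\le2d^2/B$, so $\varepsilon\le\rho$ by Markov's inequality. Substituting $m/B=s\rho/(2d^2)$ into Lemma 7 gives
$$(1-\varepsilon)^2\chi^2(P_{\mathcal E}\|p^m)\le\frac{\rho^2}d\Big(\frac s2+\frac34s^2e^s\Big)\le\frac{\rho^2e^{2s}}d\le2\rho^2,$$
where we used $2s\le e^{2s}$ and $s^2\le e^s$. By (1),
$$\Delta(U)\le\varepsilon+(1-\varepsilon)D_{TV}(P_{\mathcal E},p^m)\le\rho+\rho/\sqrt2<7\rho/4.\qquad\square$$

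**Proof of Theorem 4.** Claim 8 gives $\mathbf E\|A\|_F^2\le2d^2/B$ and, with $H=I$, also $\mathbf E(\operatorname{Tr}A)^2\le2d/B$. By Markov's inequality,
$$\varepsilon:=\Pr[S\notin\mathcal E(\gamma)]\le\frac{4d^2}{\gamma^2B}\le\frac\delta2.$$
Apply Lemma 7 with one row and $t=1/2$. Since $1-\varepsilon\ge1/2$ and $3\sqrt e<5$,
$$\chi^2(\tilde q\|p)\le4\Big(\frac{4d^2}{\gamma^2B^2}+\frac{5d^3}{B^2}\Big)\le\frac{21d^3}{\gamma^2B^2}.$$
By (1), $D_{TV}(\tilde q^{\,m},p^m)<4d^{3/2}\sqrt m/(\gamma B)\le\delta/2$. $\square$

**Organization.** Section 4.1 proves the variance estimate. Section 4.2 evaluates and expands the Gaussian integral. Section 4.3 combines them to prove Lemma 7.

### 4.1 Second moments of CountSketch

Let $S'$ be an independent copy of $S$, with corresponding matrices $M'$ and $A'$.

**Claim 8.** *We have $\mathbf EA=0$, and every fixed $H\in\mathbb R^{d\times d}$ satisfies*
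$$\mathbf E\langle A,H\rangle^2\le\frac2B\|H\|_F^2.\tag{2}$$
*Consequently,*
$$\mathbf E\|A\|_F^2\le\frac{2d^2}B,\qquad\mathbf E\langle A,A'\rangle^2\le\frac{4d^2}{B^2},\qquad\mathbf E\|AA'\|_F^2\le\frac{4d^3}{B^2}.\tag{3}$$

*Proof.* We may assume $H$ is symmetric, since symmetrizing preserves $\langle A,H\rangle$ and does not increase $\|H\|_F$. Put $K=UHU^T$, so that $\|K\|_F=\|H\|_F$. Then
$$\langle A,H\rangle=\langle S^TS-I_n,K\rangle=2\sum_{a<b}\sigma_a\sigma_b\mathbf 1[h(a)=h(b)]K_{ab}.$$
The summands have mean zero and are pairwise orthogonal. Therefore $\mathbf EA=0$, and the second moment is $\frac4B\sum_{a<b}K_{ab}^2\le\frac2B\|H\|_F^2$.

For the first bound in (3), sum (2) over $H=e_ie_j^T$. For the second, condition on $A'$, take $H=A'$, and use the first bound. For the third, condition on $A'$ and sum (2) over $H=e_i(A'e_j)^T$. This gives $\mathbf E\|AA'\|_F^2\le\frac{2d}B\mathbf E\|A'\|_F^2$, and the first bound applies again. $\square$

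### 4.2 A Gaussian integral and its Taylor expansion

**Claim 9.** *Suppose $\|A\|_F^2,\|A'\|_F^2\le t\le1/2$. Put $x=\frac m2\langle A,A'\rangle$ and $y=\frac m2\|AA'\|_F^2$. Then*
$$\int\frac{q_S^m\,q_{S'}^m}{p^m}=\det(I-AA')^{-m/2}\le1+x+e^{mt}\Big(\frac{x^2}2+y\Big).$$

*Proof.* The eigenvalues of $M$ and $M'$ lie in $(0,2)$, so $J:=M^{-1}+M'^{-1}-I$ is positive definite. Integrating the Gaussian densities gives
$$\int\frac{q_Sq_{S'}}p=(\det M\,\det J\,\det M')^{-1/2}.$$
Now $MJM'=M+M'-MM'=I-AA'$. Raising to the power $m$ proves the identity.

Let $T=AA'$. Then $\|T\|_F\le t\le1/2$, and $|\operatorname{Tr}T^j|\le\|T\|_F^j$ for $j\ge2$. Hence
$$-\ln\det(I-T)=\sum_{j\ge1}\frac{\operatorname{Tr}T^j}j\le\operatorname{Tr}T+\|T\|_F^2,$$
so $\det(I-T)^{-m/2}\le e^{x+y}$. Finally,
$$e^{x+y}=e^x+e^x(e^y-1)\le1+x+\tfrac12x^2e^{|x|}+ye^{x+y},$$
and $|x|+y\le\frac m2(t+t^2)\le mt$. $\square$

### 4.3 Proof of Lemma 7

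Let $Z$ be the indicator that both $S$ and $S'$ lie in $\mathcal E$. Expanding the square in the definition of $\chi^2$ and applying Claim 9 gives
$$(1-\varepsilon)^2\chi^2(P_{\mathcal E}\|p^m)=\mathbf E\Big[Z\Big(\int\frac{q_S^mq_{S'}^m}{p^m}-1\Big)\Big]\le\mathbf E[Zx]+e^{mt}\,\mathbf E\Big[\frac{x^2}2+y\Big].$$
The integral is evaluated only when $Z=1$. We dropped $Z$ from the last term because $x^2/2+y\ge0$. By (3),
$$\mathbf E\Big[\frac{x^2}2+y\Big]\le\frac{m^2d^2}{2B^2}+\frac{2md^3}{B^2}\le\frac{3m^2d^3}{B^2}.$$

For the linear term, put $H=\mathbf E[A\,\mathbf 1_{S\in\mathcal E}]$. Independence gives $\mathbf E[Zx]=\frac m2\|H\|_F^2$. Since $\mathbf EA=0$, Cauchy–Schwarz and (2) give
$$\|H\|_F^2=-\mathbf E\big[\langle A,H\rangle\mathbf 1_{S\notin\mathcal E}\big]\le\sqrt{2\varepsilon/B}\;\|H\|_F.$$
Thus $\mathbf E[Zx]\le m\varepsilon/B$, which proves the lemma. $\square$

## 5 Proof of the Lower Bounds

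For an integer $k\ge1$ with $dk\le n$, divide the first $dk$ coordinates into $d$ blocks of size $k$. Let $U_k$ be the matrix whose $i$th column equals $k^{-1/2}$ on block $i$ and zero elsewhere.

For this matrix, $kM$ has integer entries. So $M$ either equals $I$ or differs from it by at least $1/k$ in some entry, and enough rows will reveal the difference.

Let $\pi(N)$ be the probability that $h$ is not injective on $[N]$. The birthday bound gives
$$\pi(N)\ge1-e^{-N(N-1)/(2B)}.\tag{4}$$
We also use the standard tail bound for a chi-squared variable $W$ with $m$ degrees of freedom [W19, Example 2.11]:
$$\Pr[\,|W/m-1|>\eta\,]\le2e^{-m\eta^2/8}\qquad(0<\eta<1).\tag{5}$$

**Lemma 10.** *If $dk\le n$ and $m\ge1536\,k^2\ln 2d$, then $\Delta(U_k)\ge\pi(dk)/8$.*

*Proof.* **Step 1: $\Pr[M\ne I]\ge\pi(dk)/4$.** Fix $h$ with $h(a)=h(b)$ for some distinct $a,b\le dk$. Let $a$ and $b$ lie in blocks $i$ and $j$, possibly equal. Fix all signs other than $\sigma_a,\sigma_b$.

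Then $A_{ij}$ is a multilinear polynomial in $\sigma_a,\sigma_b$, and the coefficient of $\sigma_a\sigma_b$ is $1/k$ or $2/k$. So $A_{ij}\ne0$ for at least one of the four choices of these two signs.

**Step 2: $\Delta(U_k)\ge\Pr[M\ne I]/2$.** Let $V=\{e_i+e_j:1\le i\le j\le d\}$ and $\eta=1/(8k)$. Consider the set
$$F:=\Big\{X\in\mathbb R^{m\times d}:\ \Big|\frac{\|Xv\|^2}{m\|v\|^2}-1\Big|\le\eta\ \text{ for all }v\in V\Big\}.$$
By our assumption on $m$, the right side of (5) is at most $1/(4d^3)$. Since $|V|\le d^2$, a union bound gives $p^m(F)\ge3/4$.

Under $q_S^m$, the ratio $\|Xv\|^2/(m\|v\|^2)$ is distributed as $r_vW/m$, where $r_v=v^TMv/\|v\|^2$. The numbers $r_v$ determine $M$ and are integer multiples of $1/(2k)=4\eta$. If $M\ne I$, some $v$ therefore has $|r_v-1|\ge4\eta$.

For this $v$, the event $|W/m-1|\le\eta$ forces $|r_vW/m-1|>\eta$, because
$$(1+4\eta)(1-\eta)>1+\eta\qquad\text{and}\qquad(1-4\eta)(1+\eta)<1-\eta.$$
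Hence $q_S^m(F)\le1/4$ when $M\ne I$. When $M=I$, we have $q_S^m=p^m$. Averaging over $S$ gives
$$\Delta(U_k)\ge\mathbf E_S\big[p^m(F)-q_S^m(F)\big]\ge\tfrac12\Pr[M\ne I].\qquad\square$$

**Proof of Theorem 2.** Take $k=\lfloor\sqrt{m/1536}\rfloor$. For large $n$ we have $1\le k\le n$, and Lemma 10 applies because $\ln2<1$. The assumption $m/(\log n)^8\to\infty$ gives $B=o(m)=o(k^2)$, so $\pi(k)\to1$ by (4). Thus $\Delta(U_k)\ge1/8-o(1)$, which exceeds $1/10$ for large $n$. $\square$

Theorem 1(2) follows from the same lemma by choosing $k$ suitably. The details are in the appendix.

## A Remaining Proofs

### A.1 Proof of Theorem 1(2)

For $2\le N\le n$, inequality (4) implies $\pi(N)\ge\frac18\min\{1,N^2/B\}$. Put
$$\kappa:=\min\Big\{\frac nd,\ \sqrt{\frac m{1536\ln 2d}}\Big\},\qquad\text{so that}\qquad B_*\le d^2(1+1536\kappa^2).$$

**Case 1: $\kappa\ge2$.** Take $k=\lfloor\kappa\rfloor\ge\kappa/2$. Then $B_*\le6145(dk)^2$, and Lemma 10 gives $\Delta(U_k)\ge\frac1{64}\min\{1,(dk)^2/B\}$.

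**Case 2: $\kappa<2$ and $d\ge2$.** Here $B_*\le6145d^2$. A collision in $[d]$ makes two columns of $GSU_1$ equal up to sign, which has probability zero under $p^m$. So $\Delta(U_1)\ge\pi(d)\ge\frac18\min\{1,d^2/B\}$.

**Case 3: $\kappa<2$ and $d=1$.** Here $B_*\le6145$. With probability $1/(2B)$, the first two coordinates collide with opposite signs, and then $GSU_2=0$. So $\Delta(U_2)\ge1/(2B)$.

Since $64\cdot6145<10^6$, each case gives the required bound. $\square$

### A.2 Proof of Corollary 3

Let $L=(\log n)^4d^2\sqrt m\ge1$. If $B_*\le KL$, then Theorem 1(1) gives the claim with $C=7K$. When $m\le(\log n)^8(\ln 2d)^2$, both $d^2$ and $d^2m/\ln 2d$ are at most $L$, so we may take $K=2$.

Conversely, suppose the claim holds at $(n,d,m)$ with constant $C$. Apply it with $\delta=c$ and $B=\lceil CL/c\rceil$. Theorem 1(2) then forces $\min\{1,B_*/B\}<1$. Hence $B_*<B\le(C/c+1)L$. $\square$
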